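# Learning to Precondition from Two Gradients: A short proof of superlinear convergence for space dilation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao [Gao26a] states that steepest descent with one space dilation per step can minimize a positive definite quadratic with known optimal value at the rate $(C/K)^K$. This note gives a short proof, based on one observation:

*a weighted sum or difference of two consecutive gradients is always a good direction to dilate.*

I keep Gao's descent step, dilation formula and potential, and change only the direction. The proof then needs no threshold, power iteration or case analysis, and $C$ is four times the symmetrized log det divergence between the Hessian and the identity. For Gao's own direction rule, the posted proof contains an error. For that rule I recover the stated iteration complexity and potential decrease, and a weaker superlinear rate.

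## 1 Introduction and background

Let $A\in\mathbb S^n_{++}$. The task is to solve $Ax=b$, or equivalently to minimize

$$f(x):=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle .$$

As in [Gao26a], the algorithm is given the optimal value $f^\star$ and cannot apply $A^{-1}$. I write $\|z\|_M:=\sqrt{\langle z,Mz\rangle}$, so that $f(x)-f^\star=\frac12\|\nabla f(x)\|_{A^{-1}}^2$.

### 1.1 One step of steepest descent

Suppose $g:=\nabla f(x)\neq0$. Exact line search gives

$$\alpha=\frac{\|g\|^2}{\|g\|_A^2},\qquad y=x-\alpha g,\qquad h:=\nabla f(y)=g-\alpha Ag .$$

The two gradients are orthogonal, and the contraction ratio is

$$r:=\frac{f(y)-f^\star}{f(x)-f^\star}=\frac{\|h\|_{A^{-1}}^2}{\|g\|_{A^{-1}}^2}\in[0,1).$$

Take the inner product of $g-h=\alpha Ag$ first with $h$ and then with $A^{-1}h$. Since $\langle g,h\rangle=0$, we get

$$\langle g,Ah\rangle\le0,\qquad \langle g,A^{-1}h\rangle=\|h\|_{A^{-1}}^2=r\|g\|_{A^{-1}}^2. \tag{1}$$

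### 1.2 Preconditioning by a dilation

For $P\in\mathbb S^n_{++}$, replacing $(A,b,y)$ by $(PAP,Pb,P^{-1}y)$ is a change of variables that preserves both $f(y)$ and $f^\star$. We judge it by the symmetrized log det divergence. With $V_d(X,Y)=\operatorname{tr}(XY^{-1})-\log\det(XY^{-1})-n$, this is

$$D(A):=V_d(A,I)+V_d(I,A)=\operatorname{tr}A+\operatorname{tr}A^{-1}-2n .$$

It is nonnegative, because each eigenvalue $\lambda$ contributes $\lambda+\lambda^{-1}-2\ge0$.

For a direction $w\ne0$, put $v=w/\|w\|$ and define

$$\ell(w):=\log\frac{\|w\|_{A^{-1}}}{\|w\|_A},\qquad P:=I+\big(e^{\ell(w)/2}-1\big)vv^\top. \tag{2}$$

This $P$ is the dilation used in [Gao26a, Section 2]. Write $p=\|v\|_A$ and $q=\|v\|_{A^{-1}}$. Then $P^{\pm2}=I+((q/p)^{\pm1}-1)vv^\top$, so the dilation adds $pq-p^2$ to $\operatorname{tr}A$ and $pq-q^2$ to $\operatorname{tr}A^{-1}$. Cauchy–Schwarz gives $pq\ge\|v\|^2=1$, and therefore

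$$D(A)-D(PAP)=(p-q)^2=pq\,\big(2\cosh\ell(w)-2\big)\ge\ell(w)^2. \tag{3}$$

*To reduce $D$, it is enough to find two directions on which $\ell$ takes different values.*

### 1.3 Learning from a slow step

The next section shows that every descent step with $r>0$ supplies two such directions, with values of $\ell$ at least $\sqrt r$ apart. The result is the main theorem of Gao's post [Gao26a, Theorem 2], for a new variant of the method and with explicit constants.

**Theorem 1.** *Let $A\in\mathbb S^n_{++}$ and suppose $f^\star$ is known. Steepest descent with one space dilation per iteration (**Algorithm 1** below) satisfies, for every starting point $x^1\neq A^{-1}b$ and every $K\ge1$,*

$$\frac{f(x^{K+1})-f^\star}{f(x^1)-f^\star}\le\Big(\frac CK\Big)^K,\qquad C=4\,[V_d(A,I)+V_d(I,A)].$$

*In particular, it reaches relative accuracy $\varepsilon$ in $\mathcal O\big(V_d(A,I)+V_d(I,A)+\log\frac1\varepsilon\big)$ iterations.*

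Here $A$ is the input matrix, and each $f(x^k)$ is evaluated in the coordinates of iteration $k$.

Much of the framework comes from earlier work. Learning a preconditioner from slow steps goes back to [MON04] and [DH07]. Space dilation is due to Shor [Sho85], whose r-algorithm dilates along $g-h$. The potential, the first equality in (3) and the closing AM–GM step are from [Gao26a], the closest work. That post chooses between $g$ and $Ag$ by a threshold depending on $r$, and estimates the two cases separately. It aims for a decrease of order $r^2$ in $D$, which leads only to the exponent $K/2$. Here the three-line proof of Lemma 1 replaces that analysis and gives a decrease of order $r$, hence the announced exponent $K$. Comparing a quadratic form on the sum and difference of two orthogonal vectors is a classical idea associated with Wielandt's inequality (see [LS12]), although I do not use the inequality itself.

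Similar potentials and rates are known for quasi-Newton methods [BN89, RN21, JJM24]. Those results concern different updates: BFGS, for instance, corresponds to a nonsymmetric change of variables rather than a dilation [GL18]. Gao's sequels [Gao26b], which I know only from their summaries, also treat quasi-Newton type updates.

## 2 Space dilation from two gradients

If $r=0$, then $y$ solves the problem. Otherwise, rescale $g$ to have the same $A^{-1}$-norm as $h$, and form

$$w_\pm:=\sqrt r\,g\pm h .$$

Both vectors are nonzero, since $g\perp h$.

**Lemma 1.** *If $0<r<1$, then $\ell(w_+)-\ell(w_-)\ge\sqrt r$.*

**Proof.** Expanding the squared norms and using (1) gives

$$\|w_+\|_A\le\|w_-\|_A,\qquad \|w_\pm\|_{A^{-1}}^2=2(1\pm\sqrt r)\,\|h\|_{A^{-1}}^2. \tag{4}$$

Hence $\ell(w_+)-\ell(w_-)\ge\frac12\log\frac{1+\sqrt r}{1-\sqrt r}=\operatorname{artanh}\sqrt r\ge\sqrt r$. □

Formula (4) also shows that $\ell(w_\pm)$ can be computed without $A^{-1}$, because $\|h\|_{A^{-1}}^2=2(f(y)-f^\star)$.

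### 2.1 Potential reduction

The algorithm dilates along whichever of $w_\pm$ has the larger $|\ell|$. Its progress can be recorded in Gao's potential

$$\varphi(A,x):=\log(f(x)-f^\star)+D(A).$$

> **Algorithm 1.** Space dilation from two gradients
>
> **input** $A,\ b,\ f^\star$ and a nonoptimal point $x$
>
> **for** $k=1,\dots,K$
>
> 1. compute $g,\ y,\ h,\ r$ as in Section 1.1, and stop at $y$ if $r=0$
> 2. let $w_\pm=\sqrt r\,g\pm h$ and $\ell(w_\pm)=\frac12\log\dfrac{4(1\pm\sqrt r)(f(y)-f^\star)}{\langle w_\pm,Aw_\pm\rangle}$
> 3. take $w\in\{w_+,w_-\}$ maximizing $|\ell(w)|$, and form $P$ by (2)
> 4. let $A\leftarrow PAP,\ b\leftarrow Pb,\ x\leftarrow P^{-1}y$
>
> **end for**

An iteration costs $\mathcal O(n^2)$ operations, as in [Gao26a]. In the original coordinates, the last iterate is $P_1\cdots P_Kx^{K+1}$. If the algorithm stops early, all later iterates are taken to be the minimizer.

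**Theorem 2.** *Every iteration $(A,x)\to(A^+,x^+)$ of **Algorithm 1** with $r>0$ satisfies*

$$D(A^+)\le D(A)-\frac r4,\qquad \varphi(A^+,x^+)\le\varphi(A,x)-\frac14 .$$

**Proof of Theorems 1 and 2.** By Lemma 1, the chosen direction has $|\ell(w)|\ge\sqrt r/2$. By (3), $D$ decreases by at least $r/4$. So $\varphi$ changes by at most $\log r-\frac r4\le\frac{3r}4-1\le-\frac14$, which proves Theorem 2.

For Theorem 1, we may assume that the ratios $r_1,\dots,r_K$ are all positive. Summing the decreases of $D\ge0$ gives $\sum_{k=1}^K r_k\le4D(A)$. By AM–GM,

$$\frac{f(x^{K+1})-f^\star}{f(x^1)-f^\star}=\prod_{k=1}^Kr_k\le\Big(\frac{4D(A)}K\Big)^K .$$

The right side is at most $\varepsilon$ once $K\ge\max\{8D(A),\log_2\frac1\varepsilon\}$. □

Algorithm 1 therefore also satisfies both inequalities displayed in [Gao26a, Theorem 3]. The potential decrease $\frac14$ exceeds the stated $\frac12\log\frac{\mathrm e}2\approx0.153$. The relative gap is at most $1$, so it is bounded by its own square root, and hence by the stated $(4D(A)/K)^{K/2}$.

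### 2.2 The original direction rule

The proof above is complete, and nothing in it depends on this subsection. Here I explain what happens if the direction is left unchanged.

Put $u=g/\|g\|$, $a=\|u\|_A^2$ and $c=\|u\|_{A^{-1}}^2$. Substituting $h=g-\alpha Ag$ into $\langle g,A^{-1}h\rangle=r\|g\|_{A^{-1}}^2$ gives $1-r=1/(ac)$. Set

$$t:=\sqrt{ac}=\frac1{\sqrt{1-r}},\qquad \tau:=t\sqrt{1-\tfrac r2}=\sqrt{\tfrac{1+t^2}2}.$$

Algorithm 3 of [Gao26a] takes $w=g$ if $\min\{a,c\}\le\tau$, and $w=Ag$ otherwise. Its listing omits the move from $x$ to $y$. I include that move, as its analysis does.

The posted proof claims that $D$ drops by at least $r^2/4$, but it estimates $(\sqrt a-\sqrt c)^2$ as if it were $(a-c)^2$. The claim fails for

$$A=\frac65\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad g=\begin{pmatrix}1\\0\end{pmatrix}.$$

Here $a=\frac65$, $c=\frac53$, $r=\frac12$ and $\tau=\sqrt{3/2}>a$. The rule picks $w=g$, and $D$ drops by $\frac{43}{15}-2\sqrt2\approx0.038$, which is less than $r^2/4=\frac1{16}$. The following corrected statement does hold.

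**Proposition 1.** *With Gao's direction rule, every iteration with $r>0$ decreases $\varphi$ by at least $\frac15>\frac12\log\frac{\mathrm e}2$. The relative gap after $K$ iterations is at most $(16D(A)/K)^{K/2}$, so $\mathcal O(D(A)+\log\frac1\varepsilon)$ iterations give relative accuracy $\varepsilon$.*

**Proof.** Let $p,q$ be as in (3), and let $m=\min\{a,c\}$. If $m\le\tau$, then $w=g$ and

$$|p-q|=\frac{t-m}{\sqrt m}\ge\frac{t-\tau}{\sqrt\tau}.$$

Otherwise $w=Ag$, so $q^2=a/\|Au\|^2\le1/a\le1/\tau$. Using $p\ge1/q$ and $2\tau\ge1+t$, we get

$$p-q\ge\frac{\tau-1}{\sqrt\tau}\ge\frac{t-\tau}{\sqrt\tau}.$$

Since $t-\tau\ge tr/4$ and $\tau\le t$, in both cases $D$ drops by at least $tr^2/16\ge r^2/16$. Thus $\sum_k r_k^2\le16D(A)$, and AM–GM gives the rate and the iteration count as before.

Finally, $\varphi$ drops by at least $1-r+tr^2/16$. This is at least $\frac15$ when $r\le\frac45$. When $r>\frac45$, it is at least $t^{-2}+\frac t{50}+\frac t{50}\ge3\cdot2500^{-1/3}>\frac15$. □

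The example refutes only the one-step estimate. I do not settle whether the original rule attains the constant $4$ in place of $16$, or the exponent $K$ in place of $K/2$. Algorithm 1 attains both.
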